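\documentclass[11pt,letterpaper]{article}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{Quantum Bandits with Imperfect Inverses\\ Have Regret Exponent $\gamma/2\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
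\maketitle

\begin{abstract}
Quantum algorithms for multi-armed bandits (MAB) and stochastic linear bandits (SLB) reach $\poly(\log T)$ regret by calling a reward oracle $\cO$ and its exact inverse. We determine how much of this speedup survives a systematic error in the inverse. The learner has controlled access to $\cO$ and to a fixed unknown unitary $\cV$, and knows that the eigenphases of $\cV\cO$ lie in $[-\gamma,\gamma]$. For bounded rewards and every fixed $\gamma\in(0,\pi]$, we prove that the minimax regret is $n(T/n)^{\gamma/2\pi}$ with $n$ arms and $d^{3/2}(T/d)^{\gamma/2\pi}$ in dimension $d$, up to logarithmic factors. Thus no constant accuracy preserves logarithmic regret, while every $\gamma<\pi$ beats the classical $\sqrt T$ by a power of $T$. The underlying result is that $N$ calls estimate a bounded mean with optimal error $N^{-1+\gamma/2\pi}$, again up to logarithmic factors. For rewards with only bounded variance, every fixed $\gamma>0$ forces $\Omega(\sqrt T)$ regret.
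\end{abstract}

\section{Introduction}
In a bandit problem, a learner picks an arm $x_t$ in each of $T$ rounds. Every arm $x$ has an unknown reward distribution with mean $\mu(x)\in[0,1]$, and the learner tries to keep the regret
\begin{align}
R(T)=\sum_{t=1}^T\Big(\max_x\mu(x)-\mu(x_t)\Big)
\end{align}
small. The multi-armed bandit (MAB) has $n$ unrelated arms. In the stochastic linear bandit (SLB), the arms form a compact set $\cA\subseteq\R^d$ and $\mu(x)=x^\top\theta^*$ for an unknown $\theta^*$. Under the \emph{bounded value} assumption the rewards lie in $[0,1]$. Under the \emph{bounded variance} assumption they have variance at most $1$. With classical samples of bounded rewards, the minimax regrets are $\Theta(\sqrt{nT})$ and $\widetilde\Theta(d\sqrt T)$~\cite{LS}.

Wan, Zhang, Li, Zhang and Sun~\cite{Wan} replaced the sample by one call to a unitary
\begin{align}\label{eq:oracle}
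\cO_x\colon\ket0\mapsto\sum_{\omega\in\Omega}\sqrt{P_x(\omega)}\,\ket\omega\ket{y^x(\omega)}
\end{align}
or to its inverse. Here $\Omega$ is a finite sample space, $P_x$ is a distribution on it, and $y^x$ is the reward. Using quantum mean estimation~\cite{BHMT,Mon}, they obtained $\poly(\log T)$ regret for both problems under both assumptions. For bounded values, the minimax regret in their model is now known to be $\Theta(n\log(1+T/n))$ for MAB~\cite{LLL1} and $\widetilde\Theta(d^{3/2})$ for SLB~\cite{Hik,LLL1,LLL2}.

These algorithms need the inverse to be extremely accurate. Suppose that $\cO$ rotates a qubit by an angle $\vartheta$ and its supposed inverse rotates by $\gamma-\vartheta$. Amplitude estimation then converges to $\sin^2(\vartheta-\gamma/2)$ instead of $\sin^2\vartheta$. It can misrank two arms whose gap is of order $\gamma$, which costs regret of order $\gamma T$. Since inverting $\cO$ means running the environment backwards, one should ask whether the exponential speedup depends on doing so perfectly.

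Wan et al.\ examined robustness numerically, under depolarizing noise, and Chen and Cai~\cite{CC} designed bandit algorithms for oracles followed by a noise channel. For the case of no inverse at all, Tang and Wright~\cite{TW} proved that amplitude estimation in high dimension is no faster than sampling. Escudero Guti\'errez, Lee and Zur~\cite{ELZ} extended this lower bound for amplitudes to forward evolution in continuous time. Known inverse-free speedups pay a polynomial in the dimension of the oracle~\cite{Chen}, which is exponential in its number of qubits. These results leave open the best dimension-free rate when an inverse is available but is slightly wrong.

\paragraph{Contributions.}
We give the learner a fixed unknown unitary $\cV_x$ in place of $\cO_x^\dagger$, with the promise that all eigenphases of $\cV_x\cO_x$ lie in $[-\gamma,\gamma]$. At $\gamma=0$ the inverse is exact, and at $\gamma=\pi$ the promise is empty. We determine the regret exponent on the whole range between these cases, together with the polynomial dependence on $n$ and $d$. Table~\ref{tab:main} lists the bounds.

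\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
Model & Reference & Setting & Assumption & Regret\\\hline\hline
MAB & \cite{LS} & Classical & bounded value & $\Theta(\sqrt{nT})$\\
MAB & \cite{Wan,LLL1} & Exact inverse & bounded value & $\Theta(n\log(1+T/n))$\\
MAB & Theorem~\ref{thm:mab} & Error $\gamma$ & bounded value & $\widetilde\Theta(n(T/n)^{\gamma/2\pi})$\\\hline
MAB & \cite{Wan} & Exact inverse & bounded variance & $\widetilde O(n)$\\
MAB & Theorem~\ref{thm:var} & Error $\gamma$ & bounded variance & $\Omega(\sqrt{\gamma nT})$\\\hline\hline
SLB & \cite{LS} & Classical & bounded value & $\widetilde\Theta(d\sqrt T)$\\
SLB & \cite{Hik,LLL1,LLL2} & Exact inverse & bounded value & $\widetilde\Theta(d^{3/2})$\\
SLB & Theorem~\ref{thm:slb} & Error $\gamma$ & bounded value & $\widetilde\Theta(d^{3/2}(T/d)^{\gamma/2\pi})$\\\hline
\end{tabular}
\caption{Minimax regret. Tildes hide powers of $\log T$. The lower bounds in Theorems~\ref{thm:mab} and~\ref{thm:slb} also carry a factor $\gamma^3$.}
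\label{tab:main}
\end{table}

It follows that, for bounded values, polylogarithmic regret is possible if and only if $\gamma=O(\log\log T/\log T)$. This tolerance is exponentially larger than the $\widetilde O(1/T)$ suggested by the example above. The two reward assumptions, which differ only by logarithms in~\cite{Wan}, separate as soon as $0<\gamma<\pi$. The bounded value results rest on a tight bound for quantum mean estimation itself (Theorems~\ref{thm:est} and~\ref{thm:estlow}). For more general sets of allowed eigenphases, we show that the exponent depends only on the Lebesgue measure of the set (Theorem~\ref{thm:sets}).

Technically, we write the mean as $h(0)$ for a function $h$ that is analytic in the unit disc and whose singularities lie on the arc of allowed eigenphases. Off this arc, the boundary values of $h$ can be measured with error $1/N$ without inverting anything. The arc itself contributes a term that can be sampled with error $1/\sqrt N$. Carleman's formula for analytic continuation~\cite{Aiz} combines the two, with error $(1/N)^{1-\gamma/\pi}(1/\sqrt N)^{\gamma/\pi}$. For the lower bounds, we show that a randomly embedded unitary is visible to the learner only through the Schur function of its spectral measure. We then hide a change of the mean in a perturbation of this function that has size $1/\sqrt N$ on the arc and $1/N$ off it.

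\section{Preliminaries of Quantum Computation}
\paragraph{Basics.}
The letters $C$ and $c$ denote positive absolute constants. Let $\mathbb D$ be the open unit disc, $\mathbb T$ the unit circle, and $m$ the uniform probability measure on $\mathbb T$. Throughout,
\[
E=\{e^{i\phi}:|\phi|\le\gamma\},\qquad G=\mathbb T\setminus E,\qquad a=m(E)=\frac\gamma\pi,\qquad \beta=\frac\gamma{2\pi}.
\]
Both our upper and lower bounds use the function
\begin{align}\label{eq:u}
u(z)=\int_E\frac{\zeta+z}{\zeta-z}\,dm(\zeta)=a+\frac i\pi\Big(\log(1-ze^{i\gamma})-\log(1-ze^{-i\gamma})\Big).
\end{align}
It is analytic in $\mathbb D$ with real Taylor coefficients, $u(0)=a$, and $0\le\re u\le1$. On the boundary, $\re u=1$ inside $E$ and $\re u=0$ on $G$.

\paragraph{Quantum reward oracle with an imperfect inverse.}
A \emph{$\gamma$-oracle} is a pair of unitaries $(\cO,\cV)$ such that $\cO$ has the form~\eqref{eq:oracle} and the spectrum of $\cV\cO$ lies in $E$. The last condition is equivalent to $\|\cV-\cO^\dagger\|\le2\sin(\gamma/2)$. Each arm has its own $\gamma$-oracle, which stays the same in all rounds, and the learner knows $\gamma$.

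In each round the learner selects an arm classically and makes at most one controlled call to its $\cO$ or its $\cV$. Between calls it may perform any quantum operation, and it may keep quantum memory. The minimax regret is taken over all finite sample spaces. Our algorithms have no dependence on $|\Omega|$ in their number of calls, and our hard instances have $|\Omega|$ large in terms of $T$.

\paragraph{A forward-only estimator.}
Our subroutine combines the arctangent phases of Kothari and O'Donnell~\cite{KO} with the transducers of Belovs, Jeffery and Yolcu~\cite{BJY}. Its proof is in Appendix~\ref{app:cayley}.

\begin{lemma}\label{lem:cayley}
Let $A$ be a unitary without eigenvalue $1$, and let $K(A)=i(I+A)(I-A)^{-1}$, which is Hermitian. Let $b$ be a known unit vector with $\|K(A)b\|\le1$. Then $O(N)$ controlled calls to $A$, and none to $A^\dagger$, suffice to estimate $\bra bK(A)\ket b$ within $1/N$ with probability at least $0.95$.
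\end{lemma}

\section{Quantum Mean Estimation with an Imperfect Inverse}
\subsection{The estimator}
Fix a $\gamma$-oracle with rewards in $[0,1]$. Let $Y$, with $0\le Y\le I$, be the observable that reads the reward register. Put $W=\cV\cO$ and $M=\cO^\dagger Y\cO$, and define
\[
h(z)=\bra0(I-zW^\dagger)^{-1}M(I-zW)^{-1}\ket0,\qquad M_{jl}=\bra0W^{\dagger j}MW^l\ket0 .
\]
Then $h(0)=\mu$, and $h(z)=\sum_{j,l\ge0}M_{jl}z^{j+l}$ in $\mathbb D$. Since $E$ is invariant under conjugation, $h$ is analytic off $E$, with $|h(z)|\le\mathrm{dist}(z,E)^{-2}$ and $|h'(z)|\le2\,\mathrm{dist}(z,E)^{-3}$.

Let $N\ge3$ and $L=\ln N$. Our Carleman weight is
\begin{align}\label{eq:q}
q(z)=(1-ze^{i\gamma})^{4-iL/2\pi}(1-ze^{-i\gamma})^{4+iL/2\pi}
=(1-ze^{i\gamma})^4(1-ze^{-i\gamma})^4\,N^{(a-u(z))/2}.
\end{align}
It is analytic in $\mathbb D$ and continuous on the closed disc, and $q(0)=1$. Let $g=g(\zeta)$ be the distance from $\zeta$ to the nearer endpoint of $E$. By the Leibniz rule, for $0\le j\le4$,
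\begin{align}\label{eq:qbounds}
|q^{(j)}|\le CL^jg^{4-j}N^{\beta}\ \text{ on }G,\qquad |q^{(j)}|\le CL^jg^{4-j}N^{\beta-1/2}\ \text{ inside }E .
\end{align}

\begin{lemma}\label{lem:carleman}
Let $q_k=\int_E\zeta^kq\,dm$. Then $|q_k|\le CN^{\beta-1/2}(1+k/L)^{-4}$ for $k\ge0$, and $\mu=I_E+I_G$, where
\[
I_E=\sum_{j,l\ge0}\re(q_{j+l}M_{jl}),\qquad I_G=\int_G\re(qh)\,dm .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:qbounds}, $|q_k|\le CN^{\beta-1/2}$. For $k\ge1$, integrate $q_k=\frac1{2\pi i}\int_E\zeta^{k-1}q\,d\zeta$ by parts four times. The boundary terms vanish by~\eqref{eq:qbounds}, so $|q_k|\le CN^{\beta-1/2}(L/k)^4$. This proves the first claim.

For $\rho<1$, the mean value property gives
\[
\mu=\int_{\mathbb T}q(\zeta)h(\rho\zeta)\,dm=\sum_{j,l}\rho^{j+l}q_{j+l}M_{jl}+\int_Gq(\zeta)h(\rho\zeta)\,dm .
\]
We have $|M_{jl}|\le1$, and $\mathrm{dist}(\rho\zeta,E)\ge\sqrt\rho\,g(\zeta)$ on $G$. Dominated convergence therefore applies to both terms as $\rho\to1$. Taking real parts finishes the proof.
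\end{proof}

The term $I_E$ has small coefficients, so sampling estimates it well. The term $I_G$ has large coefficients, but we now rewrite it in the form required by Lemma~\ref{lem:cayley}.

\begin{lemma}\label{lem:gap}
There are known real weights $w_\alpha$, known numbers $k_\alpha$, and unitaries $A_\alpha$, each using one call to $\cO$ and one to $\cV$, such that $\|K(A_\alpha)\|\le k_\alpha$ and, with $b=\ket+\ket0$,
\[
\Big|I_G-\sum_\alpha w_\alpha\bra bK(A_\alpha)\ket b\Big|\le CLN^{\beta-1},\qquad
Z:=\sum_\alpha|w_\alpha|(1+k_\alpha^2)\le CLN^\beta .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:qbounds}, the derivative of $qh$ along $G$ is $O(LN^\beta)$. So $I_G$ is within $O(LN^{\beta-1})$ of its Riemann sum at $N$ equally spaced midpoints of $G$.

Fix a midpoint $\zeta$. Let $\theta=\arg q(\zeta)$ and $X=e^{i\theta}\ket0\bra1+e^{-i\theta}\ket1\bra0$, and define
\[
A_t=\big(\diag(\bar\zeta,\zeta)\otimes\cV\big)\,e^{itgX\otimes Y/8}\,(I\otimes\cO)=A_0\,e^{itgX\otimes M/8},\qquad \kappa(t)=\bra bK(A_t)\ket b .
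\]
For real $t$, $A_t$ is a unitary of the required form. We have $\|(I-A_0)^{-1}\|\le1/g$. For complex $|t|\le2$ we have $\|A_t-A_0\|\le e^{g/4}-1\le g/2$. Hence $\kappa$ is analytic on this disc, and $\|K(A_t)\|\le6/g$ there.

Now use $K(A)=2i(I-A)^{-1}-iI$ and $(I-A_0)^{-1}A_0=-(I-A_0^\dagger)^{-1}$. Differentiating gives
\[
\kappa'(0)=\frac g4\,\bra b(I-A_0^\dagger)^{-1}(X\otimes M)(I-A_0)^{-1}\ket b=\frac g4\re\big(e^{i\theta}h(\zeta)\big).
\]
Thus $\re(qh)=(4|q|/g)\,\kappa'(0)$ at $\zeta$.

Let $J=\lceil\log_2N\rceil$. The interpolation formula of M.~Riesz~\cite{Zyg}, applied to $p(\sin\phi)$, gives nodes $t_i\in[-1,1]$ and real coefficients $\rho_i$ with $\sum_i|\rho_i|=J$ such that $p'(0)=\sum_i\rho_ip(t_i)$ for all polynomials $p$ of degree at most $J$. By Cauchy's estimates, $\kappa$ is within $6/(gN)$ of its Taylor polynomial of degree $J$ on $[-1,1]$. Therefore
\[
\Big|\kappa'(0)-\sum_i\rho_i\kappa(t_i)\Big|\le\frac{6J}{gN}.
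\]
For $\alpha=(\zeta,i)$, take $A_\alpha=A_{t_i}$, $k_\alpha=6/g$ and $w_\alpha=4m(G)|q(\zeta)|\rho_i/(gN)$. Both claims follow from $|q|\le Cg^4N^\beta$.
\end{proof}

\begin{algorithm}[ht]
\caption{One run of $\mathrm{QMC}_\gamma$ with parameter $N$}
\label{alg:est}
\begin{algorithmic}[1]
\FOR{$\lceil N/L\rceil$ repetitions}
\STATE Draw $(j,l)$, $j,l\ge0$, with probability $p_{jl}\propto(1+(j+l)/L)^{-4}$.
\STATE Prepare $\big(\ket0W^j\ket0+e^{i\arg q_{j+l}}\ket1W^l\ket0\big)/\sqrt2$ and apply $\cO$.
\STATE Measure $(\ket0\bra1+\ket1\bra0)\otimes Y$ and multiply the outcome by $|q_{j+l}|/p_{jl}$.
\ENDFOR
\STATE Let $\hat I_E$ be the average of these values.
\STATE Let $A=\big(\bigoplus_\alpha A_\alpha\big)\oplus(-1)$. Let $b_\pm=\sum_{\pm w_\alpha>0}\sqrt{|w_\alpha|/Z}\,\ket\alpha b$, completed to a unit vector in the last summand.
\STATE Use Lemma~\ref{lem:cayley} to get estimates $\hat\kappa_\pm$ of $\bra{b_\pm}K(A)\ket{b_\pm}$ within $1/N$.
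\STATE Return $\hat I_E+Z(\hat\kappa_+-\hat\kappa_-)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:est}
Let $\gamma\in[0,\pi]$, $N\ge1$ and $\delta\in(0,1/2]$. There is an algorithm $\mathrm{QMC}_\gamma(N,\delta)$ that makes at most $N$ calls to a $\gamma$-oracle with rewards in $[0,1]$ and, with probability at least $1-\delta$, estimates its mean within
\[
C\log^{5/2}(2N)\left(\frac{\log(1/\delta)}N\right)^{1-\gamma/2\pi}.
\]
\end{theorem}
\begin{proof}
Consider Algorithm~\ref{alg:est}. The normalizing constant of $p_{jl}$ is $\Theta(L^2)$, and $\E[j+l]=O(L)$. By Lemma~\ref{lem:carleman}, each value in line 4 has mean $I_E$ and magnitude $O(L^2N^{\beta-1/2})$. Chebyshev's inequality gives $|\hat I_E-I_E|\le CL^{5/2}N^{\beta-1}$ with probability at least $0.9$. The loop makes $O(N)$ calls in expectation. We abort it after ten times that many calls, which happens with probability at most $0.1$.

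A controlled call to $A$ uses one controlled call to each of $\cO$ and $\cV$, because only known gates depend on $\alpha$. Since $K(-1)=0$, the definition of $Z$ gives $\|K(A)b_\pm\|\le1$. By Lemmas~\ref{lem:cayley} and~\ref{lem:gap}, $Z(\hat\kappa_+-\hat\kappa_-)$ is within $CLN^{\beta-1}$ of $I_G$ with probability at least $0.9$. This part is omitted when $G$ is empty.

One run therefore makes $O(N)$ calls and has error $O(L^{5/2}N^{\beta-1})$ with probability at least $0.7$. Return the median of $O(\log(1/\delta))$ runs with parameter $\lfloor cN/\log(1/\delta)\rfloor$. If this parameter is below $3$, the claimed bound is trivial.
\end{proof}

\begin{remark}
Without controlled calls, Theorem~\ref{thm:est} holds with $\min\{2\gamma,\pi\}$ in place of $\gamma$. Indeed, all controlled calls above come in pairs $\cV(\cdots)\cO$. When the control is off, apply $W$ to a spare register instead. We may regard that register as an eigenvector of $W$ with eigenvalue $e^{i\phi}\in E$. This simulates controlled access to $(\cO,e^{-i\phi}\cV)$. Our lower bounds hold with or without control.
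\end{remark}

\subsection{Hard oracles}\label{sect:hard}
Call a probability measure $\nu$ on $E$ \emph{admissible} if it is invariant under conjugation. Its Herglotz function, Schur function and first moment are
\[
F_\nu(z)=\int\frac{1+z\zeta}{1-z\zeta}\,d\nu(\zeta),\qquad f_\nu(z)=\frac1z\cdot\frac{F_\nu(z)-1}{F_\nu(z)+1},\qquad c_\nu=\int\zeta\,d\nu=\frac{F_\nu'(0)}2 .
\]

\paragraph{A random unitary.}
Fix a number of calls $N$. By Carath\'eodory's theorem, there are points $e^{i\phi_0},\dots,e^{i\phi_N}\in E$ and probabilities $p_0,\dots,p_N$ with $\sum_ip_i\cos(j\phi_i)=\int\zeta^jd\nu$ for $j\le N$. Let $U_\nu$ be the direct sum of the plane rotations by the angles $\phi_i$, and let $\ee=\bigoplus_i\sqrt{p_i}\,(1,0)$. Choose a real orthonormal basis $\ee,b_1,\dots,b_{2N+1}$ with $U_\nu\ee=c_\nu\ee+\sqrt{1-c_\nu^2}\,b_1$.

Let $D$ be a large even integer, and let $\xi$ be a uniformly random $D\times(2N+1)$ sign matrix. Define a map into $\C\ee\oplus\C^D$ by
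\[
J_\xi\ee=\ee,\qquad J_\xi b_i=D^{-1/2}\sum_{j=1}^D\xi_{ji}\ket j .
\]
Let $\hat J_\xi$ be the isometry obtained from $J_\xi$ by Gram--Schmidt, completed arbitrarily if the columns are dependent. The \emph{random unitary of $\nu$} is $U_{\nu,\xi}=I+\hat J_\xi(U_\nu-I)\hat J_\xi^\dagger$. Its spectrum lies in $E$, and
\begin{align}\label{eq:Ue}
U_{\nu,\xi}\,\ee=c_\nu\ee+\sqrt{1-c_\nu^2}\;D^{-1/2}\sum_j\xi_{j1}\ket j .
\end{align}

\paragraph{A reward oracle.}
Let $\Omega=\{0,\dots,D\}\times\{\pm\}$, with rewards $y(0,+)=1$, $y(0,-)=0$, and $y(j,\pm)=j\bmod2$ for $j\ge1$. We suppress the reward register in the notation. Identify
\[
\ee=\frac{\ket{0,+}-\ket{0,-}}{\sqrt2},\qquad\ket j=\frac{\ket{j,+}-\ket{j,-}}{\sqrt2}\quad(j\ge1),
\]
and extend $U_{\nu,\xi}$ by the identity. Fix a unitary $P$ with
\[
P\ket0=\frac{\ee}{\sqrt3}+\frac{\ket{0,+}+\ket{0,-}}{\sqrt6}+\sum_{j\ge1}\frac{\ket{j,+}+\ket{j,-}}{\sqrt{6D}},
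\]
and set $\cO=U_{\nu,\xi}P$ and $\cV=P^\dagger$. By~\eqref{eq:Ue}, the amplitudes of $\cO\ket0$ are $(1\pm c_\nu)/\sqrt6$ at $(0,\pm)$ and $(1\pm\sqrt{1-c_\nu^2}\,\xi_{j1})/\sqrt{6D}$ at $(j,\pm)$. They are nonnegative, so $(\cO,\cV)$ is a $\gamma$-oracle. For every $\xi$, its reward is Bernoulli with mean
\begin{align}\label{eq:mean}
\frac{(1+c_\nu)^2}6+\frac{2-c_\nu^2}6=\frac12+\frac{c_\nu}3 .
\end{align}
Since $P$ is known, a call to this oracle amounts to at most one controlled call to $U_{\nu,\xi}$.

\paragraph{What a learner can see.}
Let $0<s\le1$. An \emph{$s$-chart} is a series $\sum_{k\ge0}\varphi_k(z)\tau^k$ whose coefficients are bounded analytic functions on $\mathbb D$ with
\begin{align}\label{eq:chart}
\frac{|\varphi_0|^2}{1+s^2}+\frac1{s^2}\sum_{k\ge1}2^k|\varphi_k|^2\le1 .
\end{align}
By subharmonicity, it suffices to check~\eqref{eq:chart} almost everywhere on $\mathbb T$. We say that $\nu$ has \emph{coordinate} $\tau$ in the chart if $|\tau|\le1$ and $f_\nu=\sum_k\varphi_k\tau^k$.

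Consider an algorithm that selects arms $x_1,\dots,x_N$ from a finite set, makes a controlled call to the unitary of each selected arm, and outputs a bit. Its \emph{transcript} $o$ consists of the arms and the bit. A \emph{chart rule} assigns an $s$-chart to each arm when it is first selected, as a function of the arms selected up to and including that time. The next lemma, proved in Appendix~\ref{app:major}, is the source of all our lower bounds.

\begin{lemma}\label{lem:major}
For every such algorithm and chart rule there are vector-valued functions $\Psi_o(\tau_1,\dots,\tau_N)$, analytic near the closed unit polydisc, with the following properties.
\begin{enumerate}
\item[(a)] If $|\tau_j(o)|\le1$ and $\tau_j(o)$ depends only on $x_1,\dots,x_j$, then
\[\sum_o\|\Psi_o(\tau(o))\|^2\le\Gamma:=(1+2s^2)^N.\]
\item[(b)] Give each arm $x$ an independent random unitary of an admissible measure $\nu_x$. Let $\cS$ be a set of transcripts. Suppose that, for each $o\in\cS$, every arm $x$ selected in $o$ has a coordinate for $\nu_x$ in its chart, and let $\tau_j(o)$ be that coordinate for $x_j$. Then
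\[\Pr[o\in\cS]\le\sum_{o\in\cS}\|\Psi_o(\tau(o))\|^2+\eta_D.\]
\end{enumerate}
The functions $\Psi_o$ do not depend on the measures $\nu_x$. The error $\eta_D$ depends only on $D$, $N$ and the number of arms, and tends to $0$ as $D\to\infty$.
\end{lemma}

\begin{corollary}\label{cor:two}
Let $s^2=1/(20N)$, and suppose that $\nu$ and $\nu'$ have coordinates of modulus at most $1/4$ in a common $s$-chart. For large $D$, the acceptance probabilities of any $N$-call algorithm on their random unitaries differ by at most $1/4$.
\end{corollary}
\begin{proof}
Write $\Psi_o(\tau,\dots,\tau)=\sum_k\Psi_{o,k}\tau^k$ and $\pi_o=\sum_k\|\Psi_{o,k}\|^2$. By (a) and Parseval's identity, $\sum_o\pi_o\le e^{1/10}$. By Cauchy--Schwarz, $\|\Psi_o(\tau,\dots,\tau)\|^2\le\frac{16}{15}\pi_o$ when $|\tau|\le1/4$. So for every $\cS$, part (b) gives $\Pr_\nu[\cS]+\Pr_{\nu'}[\cS^c]\le\frac{16}{15}e^{1/10}+2\eta_D\le5/4$.
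\end{proof}

It remains to move the first moment as far as possible within a chart. For $\gamma>0$, define
\begin{align}\label{eq:r}
w(z)=\sqrt{1+\sin^2(\gamma/2)\frac{4z}{(1-z)^2}},\qquad r(z)=\frac{w(z)-1}{w(z)+1}.
\end{align}
On $\mathbb D$, the function $4z/(1-z)^2$ omits $(-\infty,-1]$. Hence $w$ is analytic with $\re w>0$, and $|r|<1$. At $e^{i\phi}\in G$ we have $w^2=1-\sin^2(\gamma/2)/\sin^2(\phi/2)>0$, so $r$ is real on $G$. Moreover, $r$ has real Taylor coefficients, $r(0)=0$, and $r'(0)=\sin^2(\gamma/2)\ge a^2$.

\begin{lemma}\label{lem:family}
Let $\gamma\in(0,\pi]$ and $0<s\le1/e$. There are admissible measures $\nu_t$, for real $|t|\le3/s$, with the following properties.
\begin{enumerate}
\item[(i)] For every real center $|t_0|\le3/s$, there is an $s$-chart in which each $\nu_t$ with $|t-t_0|\le1$ has coordinate $t-t_0$.
\item[(ii)] The mean~\eqref{eq:mean} for $\nu_t$ is $\mu_0+\epsilon t$, where $\mu_0$ is constant and $a^3s^{2-a}/90\le\epsilon\le s$.
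\end{enumerate}
\end{lemma}
\begin{proof}
Let
\[
B(z)=\frac{s^2}6\,r(z)\sinh\big(u(z)\ln(1/s)\big).
\]
This function has real Taylor coefficients, $B(0)=0$, and $|B|\le s/6$ in $\mathbb D$. On $G$ it is purely imaginary and $|B|\le s^2/6$. Let $\nu_t$ have density $\mathbf 1_E/a+t\re B$ with respect to $m$. This density is symmetric, integrates to $1$, vanishes on $G$, and is at least $1/2$ on $E$. So $\nu_t$ is admissible, and $F_{\nu_t}=u/a+tB$.

It follows that $\epsilon=B'(0)/6=s^2r'(0)\sinh(a\ln(1/s))/36$. We have $|B'(0)|\le s/6$, and $\sinh(a\ln(1/s))\ge s^{-a}(1-e^{-2a})/2\ge0.4\,as^{-a}$. This proves (ii).

For (i), put $F=F_{\nu_{t_0}}$ and expand $zf_{\nu_{t_0+\tau}}=1-2/(F+1+\tau B)$ in $\tau$. This gives $z\varphi_0=(F-1)/(F+1)$ and $z\varphi_k=-2(-B)^k/(F+1)^{k+1}$ for $k\ge1$. Since $|F+1|\ge1$, almost everywhere on $\mathbb T$ we have
\[
\frac1{s^2}\sum_{k\ge1}2^k|\varphi_k|^2\le\frac{16|B|^2}{s^2|F+1|^2}.
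\]
On $G$, the right side is at most $4s^2/9\le s^2/(1+s^2)$, and $|\varphi_0|\le1$. On $E$, it is at most $\frac49|F+1|^{-2}\le4\re F/|F+1|^2=1-|\varphi_0|^2$. In both cases~\eqref{eq:chart} holds.
\end{proof}

\begin{theorem}\label{thm:estlow}
For $\gamma\in(0,\pi]$ and $N\ge1$, there are two distributions over Bernoulli $\gamma$-oracles, with fixed means that differ by at least $c\gamma^3N^{-1+\gamma/2\pi}$, on which the acceptance probabilities of any $N$-call algorithm differ by at most $1/4$. In particular, the exponent in Theorem~\ref{thm:est} is optimal.
\end{theorem}
\begin{proof}
Apply Corollary~\ref{cor:two} to $\nu_{-1/4}$ and $\nu_{1/4}$ from Lemma~\ref{lem:family}, with $s^2=1/(20N)$.
\end{proof}

\section{Quantum Multi-Armed Bandits}
We use $\mathrm{QMC}_\gamma$ inside phased elimination~\cite{LS}, which Liu, Li and Lui~\cite{LLL1} also use with exact inverses. We state the algorithm so that it covers SLB as well. A \emph{$(k,\Lambda)$-spanner} of a set of arms is a subset $S$ of at most $k$ arms, together with known coefficients $\lambda_b(x)$, such that $\mu(x)=\sum_{b\in S}\lambda_b(x)\mu(b)$ and $\sum_b|\lambda_b(x)|\le\Lambda$ for every $x$ in the set. We take $\Lambda\ge1$.

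Let $\epsilon_j=C_1\log^{7/2}(2T)\,2^{-j(1-\beta)}$. We choose the constant $C_1\ge1$ so that $\epsilon_j$ bounds the error in Theorem~\ref{thm:est} for $N=2^j\le T$ and $\delta=T^{-2}$.

\begin{algorithm}[ht]
\caption{$\mathrm{QElim}_\gamma$}
\label{alg:elim}
\begin{algorithmic}[1]
\STATE Let $\cA_1$ be the set of all arms.
\FOR{each stage $j=1,2,\dots$, until $T$ rounds have been played}
\STATE Take a $(k,\Lambda)$-spanner $S$ of $\cA_j$.
\STATE Play each $b\in S$ for $2^j$ rounds, and let $y_b$ be the output of $\mathrm{QMC}_\gamma(2^j,T^{-2})$.
\STATE Set $\hat\mu(x)=\sum_b\lambda_b(x)y_b$ and $\cA_{j+1}=\{x\in\cA_j:\hat\mu(x)\ge\max_{\cA_j}\hat\mu-2\Lambda\epsilon_j\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:elim}
Under the bounded value assumption and for $T\ge2$, Algorithm~\ref{alg:elim} has expected regret $O(k\Lambda(T/k)^\beta\log^{9/2}T)$.
\end{lemma}
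\begin{proof}
The bound is trivial if $T<k$. The probability that some estimate fails is at most $1/T$, which contributes at most $1$ to the expected regret. Otherwise $|\hat\mu-\mu|\le\Lambda\epsilon_j$ on $\cA_j$ in every completed stage. Then the best arm is never removed, and every arm in $\cA_j$ has gap at most $4\Lambda\epsilon_{j-1}$.

Let $J=\lfloor\log_2(T/k)\rfloor$. Each stage $j\le J$ costs at most $4k2^j\Lambda\epsilon_{j-1}$, and all later stages together cost at most $4T\Lambda\epsilon_J$. Each of these $J+1$ terms is $O(k\Lambda(T/k)^\beta\log^{7/2}T)$.
\end{proof}

\begin{theorem}\label{thm:mab}
Let $T\ge n\ge2$ and $\gamma\in(0,\pi]$. Under the bounded value assumption, the minimax expected regret $R^*$ of MAB with $\gamma$-oracles satisfies
\[
c\gamma^3\,n(T/n)^{\gamma/2\pi}\le R^*\le C\,n(T/n)^{\gamma/2\pi}\log^{9/2}T .
\]
\end{theorem}
\begin{proof}
Every set of arms is an $(n,1)$-spanner of itself, so Lemma~\ref{lem:elim} gives the upper bound.

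For the lower bound, let $N=\lceil4T/(n-1)\rceil\le9T/n$. Take the two distributions of Theorem~\ref{thm:estlow}, and write their means as $\bar\mu\pm\Delta$. Let arm $1$ be a fixed Bernoulli arm with mean $\bar\mu$. Draw the other arms independently from the distribution with the lower mean.

Suppose that a learner has expected regret at most $\Delta T/8$ on this random instance. Let $T_i$ be the number of plays of arm $i$. Some $i\ge2$ has $\E[T_i]\le T/(n-1)$, and the regret bound gives $\E[T_i]\le T/8$. By Markov's inequality, the event $T_i\le\min\{N,T/2\}$ has probability at least $1/2$.

This event can be decided with $N$ calls to arm $i$, by simulating the learner and the other arms. It therefore has probability at least $1/4$ when arm $i$ is drawn from the distribution with the higher mean. The expected regret is then at least $\Delta T/8$. In either case, some fixed instance has expected regret at least $\Delta T/8\ge c\gamma^3n(T/n)^\beta$.
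\end{proof}

\begin{corollary}
Fix $n\ge2$ and let $\gamma$ depend on $T$. Under the bounded value assumption, $\poly(\log T)$ regret is attainable if and only if $\gamma=O(\log\log T/\log T)$.
\end{corollary}
\begin{proof}
The condition is equivalent to $T^{\gamma/2\pi}\le\poly(\log T)$. When $\gamma\ge1/\log T$, the factor $\gamma^3$ in Theorem~\ref{thm:mab} is at least $\log^{-3}T$. Smaller $\gamma$ already satisfy the condition.
\end{proof}

Rewards of bounded variance behave differently. The next bound is proved in Appendix~\ref{app:var}. For fixed $\gamma$, classical algorithms match it up to a logarithmic factor~\cite{BCL}.

\begin{theorem}\label{thm:var}
Let $T\ge n\ge2$ and $n/T\le\gamma\le\pi$. Under the bounded variance assumption, the minimax expected regret of MAB with $\gamma$-oracles is at least $c\sqrt{\gamma nT}$.
\end{theorem}

Finally, the exponent in Theorem~\ref{thm:mab} reflects the measure of the set of allowed eigenphases, rather than the norm of the error. The proof is in Appendix~\ref{app:sets}.

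\begin{theorem}\label{thm:sets}
Fix $n\ge2$ and a closed set $E\subseteq\mathbb T$ that contains $1$ and is invariant under conjugation. Suppose that the spectrum of every $\cV_x\cO_x$ is promised to lie in $E$. Under the bounded value assumption, the minimax expected regret of MAB is $T^{m(E)/2+o(1)}$.
\end{theorem}

\section{Quantum Stochastic Linear Bandits}
The upper bound for SLB follows from Lemma~\ref{lem:elim}, with the usual $\sqrt d$ loss for worst-case errors~\cite{LSW}. The lower bound needs more work, because the possible means of an arm no longer fit in one chart. We center each chart at a prediction of the mean, and correct the predictor by a hint whenever it is far off. Few hints are needed, so we can sum over all possible hint sequences. Mistake bounds are used in a similar way in private multiplicative weights~\cite{HR}.

\begin{theorem}\label{thm:slb}
Let $d\ge2$, $T\ge d^2$ and $\gamma\in(0,\pi]$. Under the bounded value assumption, the minimax expected regret $R^*$ of SLB with $\gamma$-oracles, for the worst action set, satisfies
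\[
c\gamma^3\,\frac{d^{3/2}(T/d)^{\gamma/2\pi}}{\log^2T}\le R^*\le C\,d^{3/2}(T/d)^{\gamma/2\pi}\log^{9/2}T .
\]
The lower bound holds with $\|x\|_2\le\sqrt2$ for all arms and $\|\theta^*\|_2\le\sqrt2$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Every compact subset of $\R^d$ contains at most $12d$ points such that each of its elements is a linear combination of them with coefficient vector of $\ell_2$-norm at most $1$~\cite{HKM}. These points form a $(12d,\sqrt{12d})$-spanner. We use the minimum-norm coefficients, which are linear in $x$, so the sets $\cA_j$ stay compact. Now apply Lemma~\ref{lem:elim}.

\emph{Small dimension.} Put $k=d-1$ and $\ell=\lceil\log_2(2T+1)\rceil$. Suppose that $k<160\ell^2$. Embed the $d$-armed instances of Theorem~\ref{thm:mab} using the arms $e_1,e_1+e_2,\dots,e_1+e_d$. Then $\theta^*=(\bar\mu,\pm\Delta,\dots,\pm\Delta)$, and $\Delta^2\le d/T$ gives the norm bound. The regret bound follows because $\sqrt d\le13\ell$.

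\emph{The instances.} Now let $k\ge160\ell^2$, and set
\[
H=\Big\lfloor\frac k{16\ell^2}\Big\rfloor\ge10,\qquad K=H\ell,\qquad s^2=\frac K{8T},\qquad\alpha=\frac{\sqrt H}{2k}.
\]
We use Lemmas~\ref{lem:major} and~\ref{lem:family} with $N=T$, so that $\Gamma\le e^{K/4}$. Draw $\sigma\in\{\pm1\}^k$ uniformly. Give each arm $x\in\{\pm1\}^k$ an independent hard oracle for $\nu_{t_x}$, where $t_x=\alpha\langle x,\sigma\rangle$. This is allowed, since $s\le1/e$ and $|t_x|\le\sqrt H/2\le3/s$.

The means are $\mu_0+\epsilon\alpha\langle x,\sigma\rangle$. So this is an SLB with arms $(1,x/\sqrt k)$ and $\theta^*=(\mu_0,\epsilon\alpha\sqrt k\,\sigma)$, and $\|\theta^*\|_2\le\mu_0+\epsilon\alpha k\le1$.

Call a transcript \emph{good} for $\sigma$ if $\frac1T\sum_j\langle x_j,\sigma\rangle\ge k/2$. A transcript that is not good has regret at least
\[
\frac{\epsilon T\sqrt H}4\ge c\gamma^3T^\beta K^{1-\beta}\sqrt H\ge c\gamma^3\,\frac{T^\beta d^{3/2-\beta}}{\ell^2}.
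\]
It suffices to show that the transcript is good with probability at most $1/2$.

\emph{Hints.} Given $\sigma$ and a transcript, maintain a vector $v$, initially $0$. When an arm $x$ is first played, repeat the update
\[
v\leftarrow v+\mathrm{sign}\langle x,\sigma-v\rangle\,\frac x{\sqrt H}\qquad\text{while }\ \alpha|\langle x,\sigma-v\rangle|>\frac12 .
\]
Each update decreases $\|\sigma-v\|^2$ by at least $k/H$, so there are at most $H$ updates in total. Record the round and the sign of each update. There are at most $(2T+1)^H\le2^K$ possible lists.

A fixed list determines $v$ from the arms played so far, without reference to $\sigma$. It therefore defines a chart rule: a new arm $x$ gets the chart of Lemma~\ref{lem:family} centered at $\alpha\langle x,v\rangle$, clipped to $[-3/s,3/s]$, where $v$ is taken after the updates of that round. Let $\Psi_o$ be the functions of Lemma~\ref{lem:major} for this rule. Let $\tau_j(o,\sigma)$ be $t_{x_j}$ minus the center of its chart, clipped to $[-1/2,1/2]$. If the list is the one generated by $(o,\sigma)$, this last clipping has no effect. By Lemma~\ref{lem:major}(b),
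\begin{align}\label{eq:good}
\Pr[\text{good}]\le\sum_{\text{lists}}\Big(\E_\sigma\sum_{o\text{ good for }\sigma}\|\Psi_o(\tau(o,\sigma))\|^2+\eta_D\Big).
\end{align}

\emph{Degree truncation.} Fix a list. Write $\Psi_o=\Psi_o^{\le}+\Psi_o^{>}$, where $\Psi_o^\le$ contains the monomials of total degree at most $K$. Let $\pi_o$ be the sum of the squared norms of all Taylor coefficients of $\Psi_o$. By Lemma~\ref{lem:major}(a) and Parseval's identity on $\mathbb T^T$, $\sum_o\pi_o\le\Gamma$.

There are at most $(T+1)^K$ monomials of degree at most $K$, so $\|\Psi_o^\le\|^2\le(T+1)^K\pi_o$ on the polydisc. By Hoeffding's inequality, a fixed $o$ is good for at most an $e^{-k/8}$ fraction of the vectors $\sigma$. Hence
\[
\E_\sigma\sum_{o\text{ good for }\sigma}\|\Psi_o^\le(\tau(o,\sigma))\|^2\le e^{-k/8}(T+1)^K\,\Gamma .
\]
For fixed $\sigma$, Lemma~\ref{lem:major}(a) shows that $z\mapsto\bigoplus_o\Psi_o(z\tau(o,\sigma))$ has squared norm at most $\Gamma$ on $|z|=2$. Its Taylor coefficients $g_i$ therefore satisfy $\sum_i4^i\|g_i\|^2\le\Gamma$. By Cauchy--Schwarz,
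\[
\sum_o\|\Psi_o^>(\tau(o,\sigma))\|^2=\Big\|\sum_{i>K}g_i\Big\|^2\le4^{-K}\,\Gamma .
\]
Finally, $2e^{1/4}(T+1)\le e^\ell$ and $K\ell\le k/16$. Substituting into~\eqref{eq:good} gives
\[
\Pr[\text{good}]\le2e^{-k/16}+2(e^{1/4}/2)^K+2^K\eta_D\le\frac12
\]
for large $D$, as required.
\end{proof}

\section{Conclusion}
We proved that a systematic error of angle $\gamma$ in the inverse oracle changes the optimal error of bounded mean estimation to $N^{-1+\gamma/2\pi}$, and the regret exponent of MAB and SLB to $\gamma/2\pi$. The logarithmic regret of~\cite{Wan} and the classical $\sqrt T$ regret are the two ends of this family.

Several questions remain. The powers of $\log T$ in our bounds do not match. Without controlled calls, we only place the exponent between $\gamma/2\pi$ and $\gamma/\pi$. We do not know whether the same regret is attainable when $\gamma$ is unknown, or how large the sample space must be for the lower bounds to apply.

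\appendix
\section{Proof of Lemma~\ref{lem:cayley}}\label{app:cayley}
Write $K=K(A)$, $\kappa=\bra bK\ket b$ and $v=(Kb-\kappa b)/(\kappa+i)$. Then $|\kappa|\le1$, $v\perp b$ and $\|v\|\le1$. Applying the identity $A(K+i)=K-i$ to $b$ gives
\[
A(b+v)=e^{i\phi}b+v,\qquad\phi=\pi+2\arctan\kappa .
\]
On this range $\kappa$ is a $1$-Lipschitz function of $\phi$, so it suffices to estimate $\phi$.

Let $Q=\lceil2\pi N\rceil$, and add a register $\ket{k,j}$ with $0\le j\le k<Q$. Let $S$ be the unitary that first applies $A$ if $j\ge1$, and then maps $j$ to $j+1\bmod(k+1)$ on the component along $b$. It uses one controlled call. Define
\[
\psi=\frac1{\sqrt Q}\sum_k\ket{k,0}b,\qquad\psi'=\frac1{\sqrt Q}\sum_ke^{ik\phi}\ket{k,0}b,\qquad\chi=\frac1{\sqrt Q}\sum_{1\le j\le k<Q}e^{i(j-1)\phi}\ket{k,j}(b+v).
\]
Substitution shows that $S(\psi+\chi)=\psi'+\chi$, and $\|\chi\|^2\le Q$.

Take the direct sum of $R=10^4Q$ copies of the subspace $j=0$ and one copy of the subspace $j\ge1$. Put $\psi/\sqrt R$ in each of the $R$ copies. Apply $S$ to each copy in turn, together with the shared subspace. If the shared subspace initially held $\chi/\sqrt R$, every copy would end as $\psi'/\sqrt R$ and the shared vector would be unchanged. Starting without that vector, unitarity shows that we prepare $\psi'$ with error at most $2\|\chi\|/\sqrt R\le0.02$.

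The inverse Fourier transform on $k$ now returns $\phi$ within $2\pi/Q\le1/N$, with probability at least $8/\pi^2-0.04>3/4$~\cite{BHMT}. The median of a constant number of the resulting estimates of $\kappa$ succeeds with probability at least $0.95$. \qed

\section{Proof of Lemma~\ref{lem:major}}\label{app:major}
Step 1 is a compressed oracle argument in the style of~\cite{Zha,TW}. Step 2 uses the interpretation of Schur functions as first-return amplitudes~\cite{GVWW}. Step 3 is the de Branges--Rovnyak realization~\cite{dBR}. It moves the parameter into an input vector, as channel simulation does in metrology~\cite{KD}.

Keep all randomness and all measurements other than the transcript coherent. The algorithm is then described by operators $L_{x_1\dots x_j}$ applied before the $j$-th call, with $\sum_{x_j}L_{x_1\dots x_j}^\dagger L_{x_1\dots x_j}=I$, and similarly for the output bit. The \emph{branch vector} of $o$ is obtained by applying the operators and calls along $o$ to the initial state. Its squared norm is the probability of $o$.

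\paragraph{Step 1: recording the signs.}
For a Hilbert space $\cK$, consider an environment of $D$ sites, each containing $\C\ket\varnothing\oplus\cK$. Let $n_j=I-\ket\varnothing\bra\varnothing$ on site $j$, and let $\hat n=\sum_jn_j$. For $v\in\cK$ and an environment vector $\chi$, define
\[
J(\ee\otimes\chi)=\ee\otimes\chi,\qquad J(v\otimes\chi)=D^{-1/2}\sum_j\ket j\otimes(\ket v\bra\varnothing)_j\,\chi .
\]
The operator $J^\dagger J$ is the identity on the $\ee$ component and $I-\hat n/D$ on the $\cK$ component. So $\|J\|\le1$. For an operator $U$ on $\C\ee\oplus\cK$, define the \emph{ideal call}
\[
\cQ(U)=I+J\big((U-I)\otimes I\big)J^\dagger .
\]
For $\rho\ge0$, call $U$ a \emph{$\rho$-isometry} if $U^\dagger U=I+\rho\ket\ee\bra\ee$. For such $U$, the bound $J^\dagger J\le I$ gives
\begin{align}\label{eq:growth}
\cQ(U)^\dagger\cQ(U)\le I+J\big((U^\dagger U-I)\otimes I\big)J^\dagger\le(1+\rho)I .
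\end{align}

We claim that replacing each call to $U_{\nu_x,\xi}$ by $\cQ(U_{\nu_x})$ changes the direct sum of the branch vectors by $o(1)$ as $D\to\infty$. Here each arm has its own environment, initially $\ket\varnothing^{\otimes D}$.

Put $k=2N+1$. We have $\|J_\xi\|\le\sqrt k$, and $J_\xi^\dagger J_\xi\to I$ in probability. Hence $\E\|\hat J_\xi-J_\xi\|^2\to0$. By telescoping over the $N$ calls, we may replace $\hat J_\xi$ by $J_\xi$ with mean square error $o(1)$.

Next, regard the branch vectors as $L^2$ functions of the signs. For each arm, this space is a tensor product of $D$ sites $L^2(\{\pm1\}^k)$. Identify $\ket\varnothing$ with the constant function $1$, and $b_i$ with the $i$-th coordinate function. Define $J$ and $n_j$ on these larger sites by the formulas above. Multiplication by $\xi_{ji}$ equals $(\ket{b_i}\bra\varnothing)_j+\xi_{ji}n_j$. So for $\psi=\sum_ib_i\otimes\psi_i$,
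\[
\|(J_\xi-J)\psi\|^2=\frac1D\sum_j\Big\|\sum_i\xi_{ji}n_j\psi_i\Big\|^2\le\frac kD\bra\psi\hat n\ket\psi .
\]
Each of $J$, $J_\xi$ and their adjoints changes $\hat n$ by at most one. Hence $\hat n\le2N$ throughout the computation. On such vectors, both $J_\xi-J$ and its adjoint have norm at most $\sqrt{k(2N+1)/D}$. A second telescoping sum proves the claim, since $J$ and $J^\dagger$ keep every site in $\C\ket\varnothing\oplus\cK$, where $\cK=\mathrm{span}(b_1,\dots,b_k)$.

The errors depend only on $D$, $N$ and the number of arms. Thus $\Pr[o\in\cS]$ is within some $\eta_D\to0$ of the total squared norm of the ideal branch vectors in $\cS$.

\paragraph{Step 2: only return amplitudes matter.}
Let $U$ be a $\rho$-isometry. Put $\ee_0=\ee$, and define scalars $f_j$ and vectors $\ee_{j+1}\in\cK$ by
\[
U\ee_j=f_j\ee+\ee_{j+1}.
\]
The $f_j$ are the \emph{return amplitudes} of $U$. Splitting at the first return to $\ee$ gives the formal identity
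\[
\sum_jz^j\bra\ee U^j\ket\ee=\Big(1-z\sum_jf_jz^j\Big)^{-1}.
\]
Also $\sum_jz^j\int\zeta^jd\nu=(1-zf_\nu)^{-1}$. So the first $N$ return amplitudes of $U_\nu$ are the first $N$ Taylor coefficients of $f_\nu$.

We have $\langle\ee_0,\ee_l\rangle=\delta_{0l}$ and
\[
\langle\ee_{j+1},\ee_{l+1}\rangle=\langle\ee_j,\ee_l\rangle-\bar f_jf_l+\rho\,\delta_{j0}\delta_{l0}.
\]
Thus $\rho,f_0,\dots,f_{N-1}$ determine the Gram matrix of $\ee_0,\dots,\ee_N$. After $j$ ideal calls, every site lies in the span of $\ket\varnothing,\ee_1,\dots,\ee_j$. If $U$ and $U'$ share these data, the isometry $\ee_j\mapsto\ee_j'$, applied at every site, therefore intertwines their first $N$ ideal calls. It commutes with the operators of the algorithm. So using $U$ or $U'$ for an arm gives branch vectors of the same norm.

Now let $U$ be unitary and $\rho\ge0$. Let $\delta_1,\delta_2,\dots$ be the standard basis of $\ell^2$. Define $U^+$ on $\C\ee\oplus\cK\oplus\ell^2$ by
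\[
U^+\ee=U\ee+\sqrt\rho\,\delta_1,\qquad U^+v=Uv\quad(v\in\cK),\qquad U^+\delta_j=\delta_{j+1}.
\]
This is a $\rho$-isometry with the same return amplitudes as $U$. The projection $\Pi$ that removes $\ell^2$ satisfies $\Pi U^+=U\Pi$. Applied at every site, it therefore maps the branch vectors for $U^+$ to those for $U$.

Together, these two facts show the following. \emph{Replacing the unitary of an arm by any $\rho$-isometry with the same first $N$ return amplitudes does not decrease the norm of any ideal branch vector.}

\paragraph{Step 3: realizing a chart.}
Given an $s$-chart, define a row vector and a column vector in $\ell^2$ by
\[
\Phi(z)=\Big(\frac{\varphi_0}{\sqrt{1+s^2}},\ \frac{2^{1/2}\varphi_1}s,\ \frac{2^{2/2}\varphi_2}s,\ \dots\Big),\qquad
v(\tau)=\Big(\sqrt{1+s^2},\ \frac{s\tau}{2^{1/2}},\ \frac{s\tau^2}{2^{2/2}},\ \dots\Big)^{\!\top}.
\]
Then $\|\Phi(z)\|\le1$ by~\eqref{eq:chart}, and $\Phi(z)v(\tau)=\sum_k\varphi_k(z)\tau^k$. The vector $v(\tau)$ is analytic for $|\tau|<\sqrt2$, and $1\le\|v(\tau)\|^2\le1+2s^2$ for $|\tau|\le1$.

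Write $\Phi(z)=\sum_j\Phi_jz^j$. On finitely supported sequences $y=(y_1,y_2,\dots)$ of vectors in $\ell^2$, define
\[
\|y\|_\cK^2=\sum_{l\ge1}\|y_l\|^2-\sum_{l\ge1}\Big|\sum_{j\ge0}\Phi_jy_{l+j}\Big|^2 .
\]
The inner sums are Fourier coefficients of $\Phi(\zeta)\sum_ly_l\zeta^{-l}$. So this form is nonnegative, by Bessel's inequality. Let $\cK$ be the Hilbert space obtained by quotienting out its null space and completing. By the definition of the norm, the map
\[
\mathcal T(y_0;y)=\Big(\sum_{j\ge0}\Phi_jy_j\Big)\ee\ \oplus\ (y_0,y_1,\dots)
\]
extends to an isometry from $\ell^2\oplus\cK$ to $\C\ee\oplus\cK$.

Put $U(\tau)(\lambda\ee\oplus y)=\mathcal T(\lambda v(\tau);y)$. This operator is analytic in $\tau$. For $|\tau|\le1$ it is a $\rho$-isometry with $\rho=\|v(\tau)\|^2-1\le2s^2$. For $j\ge1$, its vector $\ee_j$ is the sequence with $v(\tau)$ in position $j$ and zeros elsewhere. Its return amplitudes are therefore $\Phi_jv(\tau)$, the Taylor coefficients in $z$ of $\sum_k\varphi_k(z)\tau^k$.

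\paragraph{Step 4: conclusion.}
Let $\Psi_o(\tau_1,\dots,\tau_N)$ be the branch vector of $o$ when the $j$-th call is $\cQ(U(\tau_j))$, built from the chart of $x_j$. The environment of an arm is $\ket\varnothing^{\otimes D}$ until its first call, so its space $\cK$ may be chosen at that time.

By~\eqref{eq:growth}, each call multiplies the total squared norm of the branches by at most $1+2s^2$. The operators of the algorithm preserve this total. Induction on $j$ gives (a).

For (b), fix $o\in\cS$. If $\nu_x$ has coordinate $\tau$, then $U(\tau)$ and $U_{\nu_x}$ have the same first $N$ return amplitudes. Applying Step 2 to one arm at a time, $\|\Psi_o(\tau(o))\|$ is at least the norm of the ideal branch vector of $o$. Step 1 now gives (b). \qed

\section{MAB with the bounded variance assumption}\label{app:var}
\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $N=\lceil4T/(n-1)\rceil$, so that $\gamma N\ge1$. By the reduction in Theorem~\ref{thm:mab}, it suffices to find two distributions over oracles that satisfy the conclusion of Corollary~\ref{cor:two}, have variance at most $1$, and have means in $[0,1]$ that differ by $c\sqrt{\gamma/N}$.

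Put $s^2=1/(20N)$ and $t=s^2/(16\gamma)\le1/320$. Let $\nu$ be the point mass at $1$. Then $F_\nu=(1+z)/(1-z)$, $f_\nu=1$ and $c_\nu=1$.

With $w$ and $r$ as in~\eqref{eq:r}, let $F^*=F_\nu(1-r)$ and $y=(1-z)/(1+z)$. Then
\[
1/F^*=(y+yw)/2,\qquad (yw)^2=y^2\cos^2(\gamma/2)+\sin^2(\gamma/2).
\]
Since $\re y>0$, the last expression omits $(-\infty,0]$. As $yw=1$ at $z=0$, it follows that $\re(yw)>0$, and so $\re F^*>0$. Moreover, $F^*(0)=1$, $F^*$ has real Taylor coefficients, and it extends continuously to $G$ with zero real part. By the Herglotz representation, it comes from an admissible measure. So does
\[
F_{\nu'}=(1-t)F_\nu+tF^*=F_\nu(1-tr).
\]
Direct calculation gives
\[
z(f_{\nu'}-1)=-\frac{t(1+z)(1-z)r}{2-t(1+z)r},\qquad(1-z)^2r=\sin^2(\gamma/2)\,z(1-r)^2 .
\]
The second identity shows that $|(1-z)r|\le\gamma$. The first then gives $|f_{\nu'}-1|\le2\gamma t=s^2/8$, by the Schwarz lemma. Hence $1+4(f_{\nu'}-1)\tau$ is an $s$-chart in which $\nu$ and $\nu'$ have coordinates $0$ and $1/4$. So Corollary~\ref{cor:two} applies. Since $c_{\nu'}=1-\frac t2\sin^2(\gamma/2)$, the number $p=1-c_{\nu'}^2$ satisfies $c\gamma/N\le p\le1/2$.

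We now modify the oracle of Section~\ref{sect:hard}. Take $\ee=\ket{0,+}$ and
\[
P\ket0=\sqrt{1-p}\,\ee+\sqrt{\frac p{2D}}\sum_{j\ge1}\big(\ket{j,+}+\ket{j,-}\big).
\]
Let the reward be $1/\sqrt{2p}$ when $j\ge1$, and $0$ otherwise. By~\eqref{eq:Ue}, all amplitudes of $\cO\ket0$ are again nonnegative. The event $j\ge1$ has probability $p$ for $\nu$ and $p(2-p)$ for $\nu'$. Both second moments are therefore at most $1$, and the means differ by $(1-p)\sqrt{p/2}\ge c\sqrt{\gamma/N}$.
\end{proof}

\section{MAB with general sets of eigenphases}\label{app:sets}
\begin{proof}[Proof of Theorem~\ref{thm:sets}]
The case $E=\mathbb T$ is Theorem~\ref{thm:mab}. Otherwise, fix $\eta>0$. Cover $E$ by a conjugation-invariant finite union $E'$ of disjoint closed arcs with $m(E')\le m(E)+\eta$. Let $q$ be the product, over these arcs, of the suitably rotated weights~\eqref{eq:q}. Let $g$ be the distance to the nearest endpoint of an arc.

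Then $q(0)=1$, and~\eqref{eq:qbounds} holds for $E'$ with $\beta=m(E')/2$ and constants that depend on $E'$. These bounds and conjugation invariance are all that Lemmas~\ref{lem:carleman} and~\ref{lem:gap} use, if we integrate by parts and take Riemann sums arc by arc. Theorem~\ref{thm:est} and Lemma~\ref{lem:elim} follow as before. The regret is therefore $O(T^{(m(E)+\eta)/2}\log^{9/2}T)$.

For the lower bound, the first round already costs a constant, which settles the case $m(E)=0$. Let $a=m(E)>0$, and define $u$ by the integral in~\eqref{eq:u}. Section~\ref{sect:hard} uses the shape of $E$ only to construct $r$. This must be an analytic function with real Taylor coefficients that is real on $G$ and has $|r|\le1$, $r(0)=0$ and $r'(0)>0$.

Let $E_1$ be one of the sets $E\cap\{\re\zeta>0\}$ and $E\cap\{\re\zeta<0\}$ that has positive measure. Let $u_1$ be the integral in~\eqref{eq:u} over $E_1$. Then $u_1(0)>0$ and $u_1'(0)=2\int_{E_1}\re\zeta\,dm\ne0$. So, with the appropriate sign,
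\[
r=\pm\tfrac14\big(\cosh u_1-\cosh u_1(0)\big)
\]
has all the required properties. Lemma~\ref{lem:family} then holds with $\epsilon\ge c_Es^{2-a}$ for some $c_E>0$ that depends only on $E$. The proof of Theorem~\ref{thm:mab} gives regret $\Omega(T^{a/2})$.
\end{proof}

\end{document}
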